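\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bW}{\mathbf W}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bP}{\mathbf P}
\newcommand{\bN}{\mathbf N}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
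\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hsol}{\widehat\varphi}
\newcommand{\tsol}{\widetilde\varphi}
\newcommand{\hT}{\widehat T}
\newcommand{\hG}{\widehat G}
\newcommand{\hB}{\widehat B}
\newcommand{\br}[1]{\langle #1\rangle}

\title{A sharp order condition for\\ nonparametric instrumental regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-stage least squares estimator of a structural function built from $k$ basis functions of an endogenous regressor and $m$ basis functions of an instrument. Its minimax optimality is known under assumptions on the instrument basis, such as the extended link condition. We determine exactly when this condition holds for trigonometric bases and an additive first stage on the circle with ordinary smooth noise. The usual link condition always holds in this model.

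Let $r$ be the density of the regressor and $q$ that of its first-stage index, assumed analytic and not constant. With $k$ of the optimal order, the estimator attains the minimax rate if and only if $\int(kr-mq)_+$ stays bounded. When the maxima of $r/q$ are nondegenerate, this means $m\ge Lk-O(k^{1/3})$, where $L=\max r/q>1$. If $m/k$ is bounded by a constant smaller than $L$, in particular if $m=k$, then for almost every structural function no choice of the dimensions is consistent, not even an oracle choice. For Laplace noise, $L$ is also the critical ratio for splines.
\end{abstract}

{\footnotesize\noindent\textbf{Keywords:} Minimax theory, Galerkin method, Extended link condition, Two-stage least squares, Order condition.}

\section{Instruments in nonparametric regression}

In nonparametric instrumental regression, a response $Y$, a regressor $Z$ and an instrument $W$ are related by
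\begin{subequations}\label{model}
\begin{gather}
Y=\varphi(Z)+U,\\
\E[U|W]=0,
\end{gather}
\end{subequations}
and the structural function $\varphi$ is estimated from $n$ independent copies of $(Y,Z,W)$ (Newey and Powell, 2003). The simplest estimator is two-stage least squares with $k$ functions of $Z$ as regressors and $m$ functions of $W$ as instruments. In a parametric model, the number of instruments required is given by the order condition $m\ge k$. We ask what replaces this condition when $k$ tends to infinity.

The minimax rates are determined by the smoothness of $\varphi$ and by a link condition on the operator $Tf=\E[f(Z)|W]$ (Hall and Horowitz, 2005; Chen and Rei\ss, 2011). To show that least squares attains them, one needs a further assumption on the instrument basis. Johannes and Schwarz (2010) take $m=k$, following the Galerkin approach of Efromovich and Koltchinskii (2001), and impose an \emph{extended link condition}. They observe that their lower bound does not see the instrument basis. In their examples they restrict attention to those laws of $(Z,W)$ for which the trigonometric basis satisfies the extended condition, without determining which laws these are. The choice $m=k$ is also made by Horowitz (2011), Breunig and Johannes (2016) and Asin and Johannes (2016). Blundell et al.\ (2007) and Chen and Christensen (2018) take $m$ proportional to $k$ and assume that the instruments approximate the images of the regressors under $T$ well enough. The latter authors mention simulation evidence that $m$ matters little once it exceeds $k$, and the adaptive procedure of Chen et al.\ (2021) ties $m$ to $k$ in advance. To our knowledge, no condition on $m$ that is both necessary and sufficient for optimality has been given.

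We give one for the additive first stage, in which the regressor is $X+\varepsilon$, the index $X$ is a function of the instrument, and the noise $\varepsilon$ is independent of the instrument (cf.\ Newey et al., 1999). The answer can be guessed by counting. Let $q$ and $r$ be the densities of $X$ and $X+\varepsilon$. After both variables are transformed to uniform marginals, an interval $[x,x+dx]$ carries about $k\,r(x)\,dx$ unknowns and $m\,q(x)\,dx$ equations. If the noise density is singular only at zero, the fine structure of $\varphi$ near $x$ is visible in $\E[Y|X]$ only near $x$. A surplus of equations in one place then cannot make up for a shortage in another. The number of missing equations is
\begin{equation}\label{deficit}
\Delta(k,m):=\int\big(k\,r(x)-m\,q(x)\big)_+\,dx .
\end{equation}

Our main result is that this count is exact for trigonometric bases on the circle. When $q$ is not constant, three statements are equivalent: $\Delta(k,m)$ is bounded, the rectangular version of the extended link condition holds, and the estimator is minimax optimal. The critical ratio $m/k$ is therefore $L=\max r/q$, and typically one may fall short of $Lk$ by $O(k^{1/3})$ instruments but not by more. Adding noise changes every law on the circle except the uniform one, so $L>1$.

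Our second result shows that below the critical ratio the estimator loses more than its rate. Every polynomially growing dimension gives an error bounded away from zero, and for almost every $\varphi$ no rule for selecting the dimensions is consistent. Thus the estimator with $m=k$ breaks down under arbitrarily small analytic perturbations of the diagonal case. The first of these two statements holds for splines as well, and also on the real line.

Related thresholds occur in numerical analysis. Adcock et al.\ (2014) find a critical ratio for recovering wavelet coefficients from Fourier samples. For discretized time warping, Caporale and Petillot (2017) require, on grounds of bandwidth, that the oversampling ratio exceed the maximal slope of the warping map. This is the deterministic counterpart of the first-order condition $m/k>L$. Our local dimension count follows an idea of Landau (1967), and the fact that instrumental variable estimators remain random in unidentified directions goes back to Phillips (1989). At the critical ratio we use an analyticity argument familiar from the theory of the Airy kernel (Tracy and Widom, 1994).

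Section~\ref{sec:minimax} contains the exact order condition. Section~\ref{sec:adaptive} treats data-driven estimation below the critical ratio. Proofs and auxiliary results are collected in the appendix.

\section{Minimax optimal estimation}\label{sec:minimax}

\subsection{Basic model assumptions}

We identify $\TT=\RR/\ZZ$ with $[0,1)$ and write $\|\cdot\|$ and $\br{\cdot,\cdot}$ for the norm and inner product of $L^2[0,1]$. Let $\xi_j(z)=e^{2\pi ijz}$, $[f]_j=\br{f,\xi_j}$ and $\br t=1+|t|$. The periodic Sobolev space $H^t$, $t\in\RR$, has the norm $\|f\|_t^2=\sum_{j\in\ZZ}\br j^{2t}|[f]_j|^2$. We put $\mathcal W_p^\rho=\{f:\|f\|_p^2\le\rho\}$. The class $\mathcal U_\sigma$ consists of the conditional laws of $U$ given $(Z,W)$ with $\E[U|W]=0$ and $\E[U^4|W]\le\sigma^4$. The symbol $\lesssim$ denotes inequality up to a constant independent of $n$, $k$ and $m$, and $\sim$ means that it holds in both directions.

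\begin{assumption}\label{ass:model}
The index $X$ takes values in $\TT$ and has a strictly positive real-analytic density $q$. The real random variable $\varepsilon$ is independent of $X$. Its characteristic function $\kappa(t)=\E e^{2\pi it\varepsilon}$ is smooth and, for some $a>1$,
\[
|\kappa(t)|\gtrsim\br t^{-a},\qquad |\kappa^{(N)}(t)|\le C_N\br t^{-a-N}\quad(N\ge0).
\]
With $r$ the density of $X+\varepsilon$ modulo one, $Q(x)=\int_0^xq$ and $R(x)=\int_0^xr$,
\[
W=Q(X),\qquad Z=R(X+\varepsilon)\pmod 1 .
\]
\end{assumption}

Laplace noise ($a=2$) and gamma noise with shape $a>1$ are examples. The maps $Q$ and $R$ make $W$ and $Z$ uniform, which is the normalization of Hall and Horowitz (2005) and Johannes and Schwarz (2010). Define
\[
\chi=R\circ Q^{-1},\qquad L=\max r/q=\max\chi' .
\]

\begin{proposition}\label{prop:link}
Under Assumption~\ref{ass:model}, $T$ and $T^*$ are isomorphisms from $H^t$ onto $H^{t+a}$ for every $t\in\RR$. The joint density $g$ of $(Z,W)$ is bounded, and it is smooth on $\TT^2$ off the curve $z=\chi(w)$. Moreover, $L>1$ unless $q\equiv1$.
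\end{proposition}

In particular, the link condition $\|Tf\|\sim\|f\|_{-a}$ holds whatever $q$ is. For $p>1/2$, $0\le s<p$ and $\sigma$ large enough, no estimator then has a maximal risk $\E\|\cdot-\varphi\|_s^2$ over $\mathcal U_\sigma$ and $\mathcal W_p^\rho$ of smaller order than
\[
\mathcal R_n^*:=n^{-2(p-s)/(2p+2a+1)};
\]
see Chen and Rei\ss\ (2011) and Johannes and Schwarz (2010, Section~2).

If $q\not\equiv1$, the analytic function $L-\chi'$ has finitely many zeros, each of even order. We denote the largest order by $2\mu$. Thus $\mu=1$ when all global maxima of $r/q$ are nondegenerate.

\subsection{The extended link condition: an exact criterion}

\subsubsection*{Notation}
Let $\cE_k$ and $\cF_m$ be subspaces of $L^2[0,1]$ with orthonormal bases $e_1,\dots,e_k$ and $f_1,\dots,f_m$, and let $E_k$ and $F_m$ be the orthogonal projections onto them. Their elements are identified with coefficient vectors. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix. In this section both bases are the trigonometric basis $\psi_1=1$, $\psi_{2j}=\sqrt2\cos(2\pi j\,\cdot)$, $\psi_{2j+1}=\sqrt2\sin(2\pi j\,\cdot)$.

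\subsubsection*{The criterion}
The quality of the instruments is measured by
\[
\beta(k,m):=\inf_{f\in\cE_k\setminus\{0\}}\frac{\|F_mTf\|}{\|f\|_{-a}} .
\]
Given the link condition, the extended link condition of Johannes and Schwarz (2010) with weights $j^{-2a}$ says that $\inf_k\beta(k,k)>0$.

\begin{theorem}\label{thm:stable}
Let Assumption~\ref{ass:model} hold with $q\not\equiv1$. For sequences of positive integers $k_n\to\infty$ and $m_n$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\liminf_n\beta(k_n,m_n)>0$;
\item[(ii)] $\sup_n\Delta(k_n,m_n)<\infty$;
\item[(iii)] $m_n\ge Lk_n-Ck_n^{1/(2\mu+1)}$ for some $C$ and all $n$.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $\Delta(k,k)=k\int(r-q)_+$, the extended link condition fails for every non-constant $q$. Under Assumption~\ref{ass:model} it therefore forces $T$ to be a convolution, so that the trigonometric functions are eigenfunctions of $T^*T$.
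\end{remark}

\subsection{The number of instruments needed for the optimal rate}

\subsubsection*{Definition of the estimator}
Let $\bY=(Y_i)_i$, $\bZ=(e_j(Z_i))_{i,j}$ and $\bW=(f_l(W_i))_{i,l}$. Let $\bP$ be the orthogonal projection of $\RR^n$ onto the range of $\bW$, and put $M=\bZ^t\bP\bZ$. Whenever $M$ is invertible, the two-stage least squares estimator is
\[
\tsol_{k,m}:=M^{-1}\bZ^t\bP\bY\in\cE_k .
\]
Its thresholded version $\hsol_{k,m}$ equals $\tsol_{k,m}$ if all eigenvalues of $M$ are at least one, and equals zero otherwise. For $m=k$ we have $\tsol_{k,k}=(\bW^t\bZ)^{-1}\bW^t\bY$. Up to the form of the threshold, $\hsol_{k,k}$ is the estimator of Johannes and Schwarz (2010).

\subsubsection*{The risk}

\begin{theorem}\label{thm:risk}
Let Assumption~\ref{ass:model} hold with $q\not\equiv1$, and let $p>1/2$, $0\le s<p$ and $\rho,\sigma>0$. Suppose that $k_n\sim n^{1/(2p+2a+1)}$ and $k_n\le m_n\le k_n^{3/2}$. Then
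\[
\sup_{\mathcal U_\sigma}\ \sup_{\varphi\in\mathcal W_p^\rho}\E\|\hsol_{k_n,m_n}-\varphi\|_s^2=O(\mathcal R_n^*)
\qquad\text{if and only if}\qquad
\sup_n\Delta(k_n,m_n)<\infty .
\]
\end{theorem}

\begin{remark}
The rectangular extended link condition is thus necessary for optimality, and not only sufficient. One does not need to know $L$ in order to satisfy it: $m=\lceil k\log k\rceil$ gives the optimal rate for every first stage covered by the theorem.
\end{remark}

\subsubsection*{Illustration: Laplace noise}
Let $\kappa(t)=1/(1+t^2)$ and $q(x)=1-\vartheta\cos(2\pi x)$ with $0\le\vartheta<1$. For $\vartheta=0$ the operator is diagonal in the trigonometric basis. For $\vartheta>0$ we have $r/q=1/2+1/(2q)$, so
\[
L=\frac{2-\vartheta}{2-2\vartheta},\qquad \mu=1 .
\]
At $\vartheta=1/2$, the estimator of $\varphi$ or of its $s$-th derivative is rate optimal exactly when $m\ge3k/2-O(k^{1/3})$. At $\vartheta=0.9$ the critical ratio is $5.5$. Since $L$ takes every value in $(1,\infty)$, no fixed ratio $m/k$ serves the whole family, although the minimax rate is the same throughout.

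\section{Data-driven estimation with too few instruments}\label{sec:adaptive}

Theorem~\ref{thm:risk} concerns dimensions of the usual order. One might hope that a selection rule would detect the shortage of instruments and compensate by another choice of $k$. We show that this is impossible. The first result needs neither the circle nor an additive first stage.

A sequence $\nu_k$ is called \emph{negligible} if $\nu_k=O(k^{-N})$ for every $N$. A \emph{sieve} is an increasing family of subspaces of $L^2[0,1]$, indexed by their dimensions, which range over an infinite set of integers. We write $|I|$ for the Lebesgue measure of a set $I$.

\begin{definition}\label{def:local}
A sieve $(\cE_k)$ is \emph{local} if
\begin{enumerate}
\item[(i)] $\sup_z\sum_{j\le k}e_j^2(z)\le\eta k$ for some $\eta$ and all $k$;
\item[(ii)] for every finite union of intervals $I\subset[0,1]$ and every $\delta>0$ there are a negligible sequence $\nu_k$ and, for large $k$, subspaces $\cV_k\subset\cE_k$ such that $\dim\cV_k\ge(|I|-\delta)k$ and $\sup_{z\notin I}|u(z)|\le\nu_k\|u\|$ for all $u\in\cV_k$.
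\end{enumerate}
\end{definition}

The trigonometric sieve is local by Lemma~\ref{lem:trig}. So are splines of a fixed order on the dyadic refinements of an equidistant grid: take the span of the B-splines supported in $I$.

\begin{assumption}\label{ass:local}
The variables $Z$ and $W$ are uniform on $[0,1]$ and have a joint density $g$. There are a closed interval $I$, a finite union of intervals $I'$ and a constant $c\ge1$ such that
\[
c\,|I'|<|I|,\qquad \sup_{I\times[0,1]}g<\infty,\qquad \sup_{z\in I,\ w\notin I'}|\partial_z^Ng(z,w)|<\infty\quad(N\ge1).
\]
\end{assumption}

Under Assumption~\ref{ass:model}, this holds for every $c\in[1,L)$. Indeed, take a closed interval $I_0\subset(0,1)$ on which $\chi'>c$, put $I=\chi(I_0)$, and let $I'$ be a sufficiently small neighbourhood of $I_0$.

Throughout this section the law of $(U,Z,W)$ is fixed, and we suppose that
\begin{equation}\label{error}
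U=U_0+V,\qquad V\text{ centred normal with variance }\sigma_0^2>0\text{ and independent of }(U_0,Z,W).
\end{equation}
The term $U_0$ allows for endogeneity. We call $(k,m)$ \emph{admissible} if $k$ and $m$ are dimensions of the respective sieves and $k\le m\le ck$.

\begin{theorem}\label{thm:local}
Let Assumption~\ref{ass:local} and \eqref{error} hold, and let both sieves be local. There is $\delta_0>0$ such that for every $\tau>0$, as $n\to\infty$,
\[
\sup_{\varphi\in L^2[0,1]}\PP\Big(\|(\tsol_{k,m}-\varphi)\ind_I\|\le\delta_0\text{ for some admissible }(k,m)\text{ with }k\ge n^\tau\Big)\to0 .
\]
Only pairs for which $\tsol_{k,m}$ is defined are considered.
\end{theorem}

Hence no selection rule attains a polynomial rate over $\mathcal W_p^\rho$. Indeed, this ball contains a trigonometric polynomial of norm $\gtrsim n^{-\tau p}$ that is orthogonal to all $\cE_k$ with $k<n^\tau$, and $\tau$ is arbitrary.

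The next theorem also excludes slowly growing dimensions. For $\alpha>1$, let $\Pi_\alpha$ be the law of a function whose coefficients $\br{\varphi,\psi_j}$ are independent centred normal variables with variances $j^{-2\alpha}$. It gives positive mass to every $\mathcal W_p^\rho$ with $p<\alpha-1/2$.

\begin{theorem}\label{thm:oracle}
Let Assumption~\ref{ass:model} and \eqref{error} hold, let $1\le c<L$, and use trigonometric sieves. Let $\mathcal C_n$ consist of the zero function and all $\tsol_{k,m}$ with $k\le m\le ck$ that are defined. Then, for every $\alpha>1$ and $\Pi_\alpha$-almost every $\varphi$, the oracle error
$\min_{f\in\mathcal C_n}\|f-\varphi\|$
does not converge to zero in probability.
\end{theorem}

Because $\mathcal C_n$ contains zero, the theorem covers every rule that selects the dimensions and then decides whether to set the estimator to zero. With $c=1$ it applies to the Galerkin estimator of Johannes and Schwarz (2010) whenever $q\not\equiv1$. This is compatible with their results, since the extended link condition fails in that case.

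\subsection{Illustration: Laplace noise (continued)}

For splines, Theorem~\ref{thm:local} rules out ratios below $L$. With Laplace noise, every ratio above $L$ suffices.

\begin{proposition}\label{prop:spline}
Let Assumption~\ref{ass:model} hold with centred Laplace noise, and let $p>1/2$. Let $\cE_k$ and $\cF_m$ be spline spaces on $[0,1]$ with equidistant simple knots and fixed orders $d\ge\max(2,p)$ and $d'\ge1$. If $k_n\sim n^{1/(2p+5)}$, $m_n\lesssim k_n$ and $\liminf_nm_n/k_n>L$, then
\[
\sup_{\mathcal U_\sigma}\ \sup_{\varphi\in\mathcal W_p^\rho}\E\|\hsol_{k_n,m_n}-\varphi\|^2=O(n^{-2p/(2p+5)}).
\]
\end{proposition}

\begin{remark}
On the real line there is no exceptional uniform case. Let $X$ have a smooth positive density $q$ on $\RR$ with bounded derivatives, and let $\varepsilon$ be as in Assumption~\ref{ass:model}, with density $g_\varepsilon$. Let $Q$ and $R$ be the distribution functions of $X$ and $X+\varepsilon$, and $r=R'$. Then $Z=R(X+\varepsilon)$ and $W=Q(X)$ have the joint density $g_\varepsilon(R^{-1}(z)-Q^{-1}(w))/r(R^{-1}(z))$. By the first assertion of Lemma~\ref{lem:symbol}, Assumption~\ref{ass:local} holds for every $1\le c<\sup r/q$. This supremum exceeds one, because $r\ne q$. For normal $X$ and Laplace noise it is infinite, so Theorem~\ref{thm:local} applies to every fixed ratio $m/k$.
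\end{remark}

\section{Conclusion}

In a finitely smoothing additive first stage, the order condition has to hold locally. For trigonometric bases on the circle, a bounded local shortage of instruments does not affect the rate, an unbounded shortage destroys optimality, and a shortage proportional to $k$ destroys consistency. The link condition does not distinguish these cases. For these bases the difficulty is avoided by letting $m/k$ grow slowly.

The lower bounds concern least squares without a roughness penalty, and not all estimators. For splines we have identified the critical ratio only for Laplace noise and without its second-order term. On the real line we have proved only necessity. Sharp results in these settings, and for multivariate regressors, remain open.

\appendix
\section{Proofs}

Let $\Lambda$ be the Fourier multiplier $\Lambda\xi_j=\br j^{-a}\xi_j$, and put $A=T\Lambda^{-1}$. We define periodic functions $b_j$ by
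\begin{equation}\label{amplitude}
A\xi_j=b_j\,e^{2\pi ij\chi},\qquad j\in\ZZ .
\end{equation}

\subsection*{The extended link condition}

\begin{proof}[Proof of Proposition~\ref{prop:link}]
The density $r$ is an average of translates of $q$, so it is positive and analytic. Hence $Q$ and $R$ induce analytic diffeomorphisms of $\TT$, and composition with either of them is an automorphism of every $H^t$. The function $(Tf)\circ Q$ is obtained from $f\circ R$ by multiplying the $j$-th Fourier coefficient by $\kappa(j)$. Since $|\kappa(j)|\sim\br j^{-a}$, the assertion on $T$ follows, and that on $T^*$ follows by duality. The assertion on
\[
g(z,w)=\frac1{r(R^{-1}(z))}\sum_{l\in\ZZ}g_\varepsilon\big(R^{-1}(z)-Q^{-1}(w)+l\big)
\]
follows from Lemma~\ref{lem:symbol}. Finally, $q$ and $r$ both integrate to one, so $L\le1$ implies $r=q$. We have $[r]_j=\kappa(-j)[q]_j$, and $|\kappa(j)|<1$ for $j\ne0$ because $\varepsilon$ has a density. Thus $r=q$ implies $q\equiv1$.
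\end{proof}

Consequently, $A$ and $A^*$ are automorphisms of every $H^t$.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
With $\delta=L-m/k$, the substitution $w=Q(x)$ gives $\Delta(k,m)=k\int(\delta-(L-\chi'(w)))_+\,dw$. For small $\delta>0$, a zero of $L-\chi'$ of order $2\mu'$ contributes a term of order $\delta^{1+1/(2\mu')}$ to the integral. Hence
\[
\Delta(k,m)\sim k\,\delta_+^{1+1/(2\mu)}=\Big(\frac{(Lk-m)_+}{k^{1/(2\mu+1)}}\Big)^{1+1/(2\mu)},
\]
and (ii) is equivalent to (iii).

The quantity $\beta(k,m)$ decreases in $k$ and increases in $m$, while (iii) is unaffected by bounded changes of $k$ and $m$. We may therefore assume $k=2J+1$ and $m=2K+1$. Let $S_K$ be the projection onto the frequencies $|l|\le K$. Then $\beta(k,m)$ is the minimum of $\|S_KAf\|$ over the trigonometric polynomials $f$ of degree at most $J$ and norm one. Since $A$ is real, it does not matter whether $f$ is real or complex. Rotations commute with $S_J$, $S_K$ and $\Lambda$, so any given maximizer of $\chi'$ can be moved to $0$, with $\chi(0)=0$.

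\emph{(i) implies (iii).} Put $h=J^{1/(2\mu+1)}$ and suppose that $(LJ-K)/h\to\infty$ along a subsequence. Move a maximizer of order $2\mu$ to the origin. Fix a smooth function $\omega\ne0$ with support in $(-1,0)$, and let $u=h^{-1/2}\sum_l\omega(l/h)\xi_l$. Then $\|u\|\sim1$ and $\|u'\|\lesssim h$. By Poisson summation, $|u(z)|\le C_Nh^{1/2}\br{hz}^{-N}$ for $|z|\le1/2$ and all $N$.

The polynomial $f=\xi_Ju$ has degree at most $J$. With $l_0=\lfloor LJ\rfloor$, equation \eqref{amplitude} and Lemma~\ref{lem:symbol} give, uniformly on $\TT$,
\[
Af=\xi_{l_0}G+O(h^{3/2}/J),\qquad G(w)=b_J(w)\,e^{2\pi i(J\chi(w)-l_0w)}\,u(\chi(w)).
\]
For $|w|\le1/2$ we have $|J\chi'(w)-l_0|\lesssim1+Jw^{2\mu}$. It follows that $\|G'\|\lesssim1+Jh^{-2\mu}+h\lesssim h$. Only frequencies of $G$ not exceeding $K-l_0<0$ contribute to $S_K(\xi_{l_0}G)$, so
\[
\|S_KAf\|\lesssim\frac h{l_0-K}+\frac{h^{3/2}}J\to0 .
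\]
Thus (i) fails.

\emph{(iii) implies (i).} Let $K\ge LJ-tJ^{1/(2\mu+1)}$ with $t>0$. Suppose that along a subsequence there are real polynomials $f_J$ of degree at most $J$ with $\|f_J\|=1$ and $\|S_KAf_J\|\to0$. We pass to further subsequences without changing notation.

\emph{Step 1: localization.} Take a finite smooth partition of unity on $\TT$ such that the support of each member contains exactly one maximizer of $\chi'$. Since $\|Af_J\|\gtrsim1$, there is a member $\zeta$ for which $u_J:=\zeta Af_J$ satisfies $\|u_J\|\gtrsim1$. Move its maximizer to the origin, let $2\mu'\le2\mu$ be its order, and now put $h=J^{1/(2\mu'+1)}$. Then $K\ge LJ-th$. Define
\[
K'=\lfloor LJ-(t+1)h\rfloor,\qquad K''=\lfloor LJ-(t+2)h\rfloor .
\]
Because $K-K'\ge h$,
\begin{equation}\label{low}
\|S_{K'}u_J\|\le\|\zeta\|_\infty\|S_KAf_J\|+\|Af_J\|\sum_{|l|\ge h}|[\zeta]_l|\to0 .
\end{equation}
As $u_J$ is real, we conclude that
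\begin{equation}\label{high}
\sum_{l>K'}|[u_J]_l|^2\gtrsim1 .
\end{equation}

\emph{Step 2: rescaling at the edge of the spectrum.} Write $[u_J]_l=\sum_{|j|\le J}A_{lj}[f_J]_j$ with $A_{lj}=\br{\zeta A\xi_j,\xi_l}$. For $x,y>0$ let $l(x)=K''+\lceil xh\rceil$ and $j(y)=J-\lfloor yh\rfloor$, and define the step functions
\[
\tilde f_J(y)=h^{1/2}[f_J]_{j(y)},\qquad
\tilde u_J(x)=h^{1/2}[u_J]_{l(x)},\qquad
\tilde A_J(x,y)=hA_{l(x)j(y)}\ind\{j(y)\ge J/2\}.
\]
The function $\tilde f_J$ has norm one in $L^2(0,\infty)$. We apply Lemma~\ref{lem:osc} with $\mu'$ and $t+2$. By its part (b), the entries with $l>K''$ and $-J\le j<J/2$ have a sum of squares $O(J^{-2})$. Therefore
\[
\tilde u_J=\int_0^\infty\tilde A_J(\cdot,y)\tilde f_J(y)\,dy+o(1)\quad\text{in }L^2(0,\infty).
\]
We may assume that $b_J(0)\to b$ and that $\tilde f_J$ converges weakly to some $\tilde f$. Note that $(l(x)-Lj(y))/h=x+Ly-t-2+O(1/h)$. By parts (a) and (c) of the lemma,
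\[
|\tilde A_J(x,y)|\lesssim(1+x+y)^{-3/2},\qquad \tilde A_J(x,y)\to b\Ai(x+Ly-t-2),
\]
where $\Ai$ is the Airy-type function \eqref{airy}. The majorant is square integrable on $(0,\infty)^2$, so the kernels converge in Hilbert--Schmidt norm. Hence $\tilde u_J$ converges in norm to
\[
\tilde u(x)=b\int_0^\infty\Ai(x+Ly-t-2)\,\tilde f(y)\,dy .
\]

\emph{Step 3: analyticity.} By \eqref{low}, $\tilde u$ vanishes on $(0,1/2)$. By \eqref{high}, it is not identically zero. This is impossible, since $\tilde u$ is real-analytic by Lemma~\ref{lem:airy}.
\end{proof}

\subsection*{Minimax theory}

Let $\hT=\bW^t\bZ/n$, $[T]=\E\hT$ and $\hG=\bW^t\bW/n$. Let $\Lambda_k$ be the positive definite matrix with $|\Lambda_kf|=\|f\|_{-a}$ for $f\in\cE_k$. For the trigonometric sieve it is the restriction of $\Lambda$, and $\|\Lambda_k^{-1}\|\lesssim k^a$. Put
\[
B=[T]\Lambda_k^{-1},\qquad \hB=\hG^{-1/2}\hT\Lambda_k^{-1},\qquad \delta_n=k^a\sqrt{m\log n/n}.
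\]
Then $\|B\|\lesssim1$, and the smallest singular value of $B$ is $\beta=\beta(k,m)$. For the dimensions in Theorem~\ref{thm:risk} and large $n$, we have on the event $\Omega$ of Lemma~\ref{lem:bernstein}
\begin{equation}\label{perturb}
\|\hB-B\|+\|\hG^{-1/2}\hB-B\|+\|\hG^{1/2}-\Id\|\lesssim\delta_n .
\end{equation}
Moreover,
\begin{equation}\label{repr}
M=n\Lambda_k\hB^t\hB\Lambda_k,\qquad \Lambda_k\tsol=(\hB^t\hB)^{-1}\hB^t\hG^{-1/2}\bW^t\bY/n,
\end{equation}
the second identity holding when $M$ is invertible. We omit the indices of $k_n$, $m_n$ and the estimators.

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Note that $k/n\sim k^{-2p-2a}$ and $\mathcal R_n^*\sim k^{2s-2p}$.

\emph{Sufficiency.} By Theorem~\ref{thm:stable}, $\beta\gtrsim1$ for large $n$. Since $m\le k^{3/2}$,
\[
\delta_n^2\,m/k\lesssim k^{1-2p}\log n\to0 .
\]
On $\Omega$ we thus have $\|(\hB^t\hB)^{-1}\|\lesssim1$. The eigenvalues of $M$ are then $\gtrsim nk^{-2a}\to\infty$, so $\hsol=\tsol$. With $D=\bW^t(\bY-\bZ E_k\varphi)/n$, equations \eqref{perturb} and \eqref{repr} give, on $\Omega$,
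\[
\|\hsol-E_k\varphi\|_{-a}\lesssim|B^tD|+\delta_n|D| .
\]
The mean of $D$ is $F_mT(\varphi-E_k\varphi)$, whose norm is $\lesssim\|\varphi-E_k\varphi\|_{-a}\lesssim k^{-p-a}$. Its covariance matrix has norm $\lesssim1/n$, because $\E[(Y-E_k\varphi(Z))^2|W]\le2\sigma^2+2\rho\|g\|_\infty$. As $\tr(B^tB)\lesssim k$, we get
\[
\E\|\hsol-E_k\varphi\|_{-a}^2\ind_\Omega\lesssim k^{-2p-2a}+\frac kn+\delta_n^2\frac mn\lesssim k^{-2p-2a}.
\]
Now $\|f\|_s\lesssim k^{s+a}\|f\|_{-a}$ on $\cE_k$, and $\|\varphi-E_k\varphi\|_s\lesssim k^{s-p}$. This bounds the risk on $\Omega$ as required.

The threshold ensures that $\|\hsol\|^2\le\hsol^tM\hsol\le|\bY|^2$ always. Since $\E|\bY|^4\lesssim n^2$ and $k^{2s}\lesssim n$, the Cauchy--Schwarz inequality bounds the contribution of $\Omega^c$ by a multiple of $n^2\,\PP(\Omega^c)^{1/2}\le1/n$.

\emph{Necessity.} Suppose that $\Delta$ is unbounded. By Theorem~\ref{thm:stable} we can pass to a subsequence along which $\Delta\to\infty$ and $\beta\to0$. Then $k\le m\le Lk$, and $\delta_n\sim k^{-p}\sqrt{\log n}$. Choose unit vectors $u\in\cE_k$ and $v\in\cF_m$ with $Bu=\beta v$ and $B^tv=\beta u$. This means
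\[
Au=\beta v+(\Id-F_m)Au,\qquad A^*v=\beta u+(\Id-E_k)A^*v .
\]
Taking norms in $H^{-t}$ with $t=a+s$, we obtain $\|u\|_{-t}\lesssim\beta\|v\|_{-t}+k^{-t}$ and $\|v\|_{-t}\lesssim\beta\|u\|_{-t}+k^{-t}$. Since $\beta\to0$, it follows that $\|u\|_{-a-s}\lesssim k^{-a-s}$. Hence
\begin{equation}\label{dual}
\|f\|_s\gtrsim k^{a+s}\,|\br{\Lambda f,u}|\qquad\text{for all }f\in H^s .
\end{equation}
Fix $p'\in(1/2,p)$. We may assume that one of the following cases holds along the whole subsequence.

\emph{Case 1: $\beta\ge k^{-p'}$.} Let $\varphi=c_0k^{-p-a}T^{-1}v$ and $U=(T\varphi)(W)-\varphi(Z)$. For each $t\ge0$ we have $\|\varphi\|_t\lesssim c_0k^{t-p}$. Thus $\varphi\in\mathcal W_p^\rho$ for a small constant $c_0>0$, and $\|\varphi\|_\infty\lesssim\|\varphi\|_{p'}\to0$. In particular, the law of $U$ eventually belongs to $\mathcal U_\sigma$.

We have $\bY=c_0k^{-p-a}\bW v$ and $\delta_n=o(\beta)$. On $\Omega$, the singular values of $\hB$ are at least $\beta/2$. The eigenvalues of $M$ are then $\gtrsim nk^{-2a}\beta^2\to\infty$, so $\hsol=\tsol$. By \eqref{perturb}, $\hG^{1/2}v=\hB u/\beta+o(1)$. Equation \eqref{repr} now yields
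\[
\Lambda_k\hsol=c_0k^{-p-a}\beta^{-1}\big(u+o(1)\big).
\]
By \eqref{dual}, $\|\hsol\|_s\gtrsim k^{s-p}/\beta$ on $\Omega$, whereas $\|\varphi\|_s\lesssim k^{s-p}$. The risk is therefore $\gtrsim\mathcal R_n^*/\beta^2$.

\emph{Case 2: $\beta<k^{-p'}$.} Let $\varphi\equiv\sqrt\rho$, and let $U$ be centred normal with variance $\sigma^2/2$ and independent of $(Z,W)$. Condition on a design $(Z_i,W_i)_i$ in $\Omega$. If the threshold sets $\hsol$ to zero, the loss is $\rho$. Otherwise, since $|\hB u|\lesssim\beta+\delta_n\lesssim k^{-p'}$,
\[
\Var\br{\Lambda\hsol,u}=\frac{\sigma^2}{2n}\,u^t(\hB^t\hB)^{-1}u\ge\frac{\sigma^2}{2n|\hB u|^2}\gtrsim\frac{k^{2p'}}n .
\]
By \eqref{dual}, the risk is $\gtrsim\min(1,k^{2p'-1}\mathcal R_n^*)$.

In both cases the ratio of the risk to $\mathcal R_n^*$ tends to infinity.
\end{proof}

\subsection*{Data-driven estimation}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
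Apply Lemma~\ref{lem:trace} with $k_0=\lceil n^\tau\rceil$, and condition on $(U_{0i},Z_i,W_i)_i$ in the event given there. Let $(k,m)$ be admissible with $k\ge n^\tau$ and $M$ invertible. Since $n\nu_k\to0$, the compression of $M$ to the space $\cN_k$ of Lemma~\ref{lem:kernel} has trace $\lesssim k^2$. As $\dim\cN_k\ge c_1k$, at least half of its eigenvalues are at most $C_1k$, for a constant $C_1$.

Let the columns of $O$ be corresponding orthonormal eigenvectors, and let $d\ge c_1k/2$ be their number. The matrix $M^{1/2}O(O^tMO)^{-1}O^tM^{1/2}$ is an orthogonal projection, so
\[
M^{-1}\succeq O(O^tMO)^{-1}O^t\succeq(C_1k)^{-1}OO^t .
\]
Conditionally, $\tsol_{k,m}$ is normal with covariance $\sigma_0^2M^{-1}$. It is therefore distributed as the sum of two independent vectors, one of which, $G$, is centred normal with covariance $\sigma_0^2(C_1k)^{-1}OO^t$.

By the inequality of Anderson (1955), a translation cannot increase the centred Gaussian measure of a symmetric convex set. Also, $\|G\ind_I\|\ge\|G\|/2$ for large $k$, because $G\in\cN_k$. The conditional probability that $\|(\tsol_{k,m}-\varphi)\ind_I\|\le\delta_0$ is thus at most $\PP(\|G\|\le2\delta_0)$.

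A chi-square variable with $d$ degrees of freedom is at most $xd$ with probability at most $(ex)^{d/2}$. For a sufficiently small $\delta_0$, independent of $\tau$ and $\varphi$, we obtain the bound $e^{-d}\le e^{-c_1k/2}$. Finally, $\sum_{k\ge n^\tau}ck\,e^{-c_1k/2}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Draw $\varphi$ from $\Pi_\alpha$, independently of $(U_i,Z_i,W_i)_i$. Put $\tau=1/(2a+2\alpha+10)$ and $m^*=\lfloor cn^\tau\rfloor$, and let
\[
\Gamma^2=\sum_{l\le m^*}\sum_{j\ge1}j^{-2\alpha}\Big(\frac1n\sum_{i=1}^n\psi_l(W_i)\psi_j(Z_i)-\br{T\psi_j,\psi_l}\Big)^2 .
\]
Then $\E\Gamma^2\lesssim m^*/n$, so $(m^*)^{a+\alpha}\Gamma\to0$ in probability.

For $v\in\cF_m$ with $m\le m^*$, write $\mathbf v=(v(W_i))_i$. Proposition~\ref{prop:link} gives $\|T^*v\|_{-\alpha}\sim\|v\|_{-a-\alpha}\gtrsim m^{-a-\alpha}\|v\|$. Conditionally on $(U_i,Z_i,W_i)_i$, the variable $\mathbf v^t\bY$ is normal, and its standard deviation is
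\[
\Big(\sum_jj^{-2\alpha}\Big(\sum_iv(W_i)\psi_j(Z_i)\Big)^2\Big)^{1/2}\ge n\,(c_2m^{-a-\alpha}-\Gamma)\,\|v\|
\]
for a constant $c_2>0$. By Lemma~\ref{lem:bernstein}, with probability tending to one we have $|\mathbf v|^2\le2n\|v\|^2$ for all $v\in\cF_{m^*}$. Hence, with probability tending to one,
\begin{equation}\label{priorvar}
\Var(\mathbf v^t\bY)\gtrsim n\,m^{-2a-2\alpha}\,|\mathbf v|^2\qquad\text{for all }m\le m^*,\ v\in\cF_m .
\end{equation}

Fix a large $k_0$, and suppose that \eqref{priorvar} and the event of Lemma~\ref{lem:trace} hold. Let $(k,m)$ be admissible with $k_0\le k<n^\tau$ and $M$ invertible, and choose a unit vector $u\in\cN_k$. Then $\br{\tsol_{k,m},u}=\mathbf v^t\bY$ for $\mathbf v=\bP\bZ M^{-1}u$, which lies in the range of $\bW$. Moreover, $|\mathbf v|^2=u^tM^{-1}u\ge1/(u^tMu)$. By the choice of $\tau$,
\[
\Var\br{\tsol_{k,m},u}\gtrsim\frac{n\,k^{-2a-2\alpha}}{k^2+n\nu_k}\gtrsim k^8 .
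\]
So $\|\tsol_{k,m}\|\le k$ has conditional probability $\lesssim k^{-3}$. The sum over all such pairs is $\lesssim1/k_0$.

The dimensions $k\ge n^\tau$ are covered by Theorem~\ref{thm:local}. The estimators with $k<k_0$ and the zero function lie in $\cE_{k_0}$. With joint probability at least $1-C/k_0-o(1)$, we therefore have
\[
\min_{f\in\mathcal C_n}\|f-\varphi\|\ge\min\big\{\delta_0,\ k_0-\|\varphi\|,\ \|\varphi-E_{k_0}\varphi\|\big\}.
\]
The right-hand side does not depend on $n$, and it is almost surely positive on $\{\|\varphi\|<k_0\}$. Let $\mathcal S$ be the set of $\varphi$ for which the oracle error tends to zero in probability. Dominated convergence gives $\Pi_\alpha(\mathcal S\cap\{\|\varphi\|<k_0\})\le C/k_0$. Letting $k_0\to\infty$ shows that $\Pi_\alpha(\mathcal S)=0$.
\end{proof}

\subsection*{Illustration}

\begin{proof}[Proof of Proposition~\ref{prop:spline}]
Here $a=2$. Let $k'=k-d+1$ be the number of knot intervals of $\cE_k$. Testing $f\in\cE_k$ against $f\sin^4(\pi k'\,\cdot)\in H^2$ shows that $\|f\|\lesssim k^2\|f\|_{-2}$. Standard spline approximation gives $\|\varphi-E_k\varphi\|\lesssim k^{-p}$, and by duality $\|\varphi-E_k\varphi\|_{-2}\lesssim k^{-p-2}$. Both spline spaces satisfy Definition~\ref{def:local}(i). These are the only properties of the sieves used in the sufficiency part of Theorem~\ref{thm:risk} with $s=0$. It remains to show that $\liminf\beta(k,m)>0$.

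Fix $\vartheta_0<1$ with $Lk/m\le\vartheta_0$ for large $n$. Let $d^*=d+d'+2$, and fix an integer $N$ with $N(1/\vartheta_0-1)\ge d^*$. Partition $[0,1]$ into blocks $I$ consisting of $N$ to $2N$ consecutive knot intervals of $\cE_k$. Let $B_l$ be the B-splines of $\cF_m$, normalized in $L^2$. We claim that for large $n$, uniformly in $I$ and $f\in\cE_k$,
\begin{equation}\label{block}
\sum_{l:\ \operatorname{supp}B_l\subset\chi^{-1}(I)}\br{Tf,B_l}^2\gtrsim\int_{\chi^{-1}(I)}(Tf)^2 .
\end{equation}
Summing over the blocks then gives $d'\|F_mTf\|^2\ge\sum_l\br{Tf,B_l}^2\gtrsim\|Tf\|^2\sim\|f\|_{-2}^2$, as required.

Suppose that the ratio of the two sides of \eqref{block} tends to zero along a sequence of blocks and functions. We may assume that all these blocks consist of $N'$ knot intervals. For Laplace noise, $G=(Tf)\circ\chi^{-1}$ solves an equation $G''+\gamma_1G'+\gamma_2G=\gamma_3f$, where the coefficients are fixed smooth functions and $\gamma_3$ has no zeros.

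Rescale the block to $[0,N']$, and let $H$ be the rescaled $G$, normalized in $L^2[0,N']$. Then
\[
H''+o(1)H'+o(1)H=(1+o(1))\,S,
\]
where $S$ is a spline of order $d$ with integer knots and the $o(1)$ terms are uniform. The linear map $(H(0),H'(0),S)\mapsto H$ is defined on a fixed finite-dimensional space. It converges to the corresponding map for $H''=S$, which is injective. A subsequence of the functions $H$ thus converges uniformly to a nonzero spline $H_\infty$ of order $d+2$.

Along a further subsequence, the rescaled images under $\chi$ of the knots of $\cF_m$ converge to an arithmetic progression with step in $(0,\vartheta_0]$. By our supposition, $H_\infty$ is orthogonal to every B-spline of order $d'$ on this progression whose support lies in $(0,N')$. A $d'$-fold primitive of $H_\infty$ therefore has vanishing $d'$-th differences on the points of the progression in $(0,N')$. After subtracting a polynomial of degree less than $d'$, it is a spline of order $d^*$ that vanishes at all these points.

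Every interval $(i-1,i)$, $1\le i\le N'$, contains such a point, and there are at least $N'+d^*-1$ of them. Select points $y_1<\dots<y_{N'+d^*-1}$ that include one from each of these intervals. Then $i-d^*<y_i<i$ for all $i$. The Schoenberg--Whitney theorem (de Boor, 2001, Chapter~XIII) states that spline interpolation is unique when the $i$-th B-spline is nonzero at the $i$-th point for every $i$. Hence the primitive vanishes and $H_\infty=0$, a contradiction.
\end{proof}

\section{Auxiliary results}

The second part of the next lemma is a special case of the invariance of symbol classes under changes of variables (H\"ormander, 1985, Section~18.1). We include a direct proof.

\begin{lemma}\label{lem:symbol}
Under Assumption~\ref{ass:model}, $\varepsilon$ has a bounded density $g_\varepsilon$ that is smooth off the origin and rapidly decreasing at infinity, together with all its derivatives. The functions in \eqref{amplitude} satisfy $\sup_j\|b_j\|_{C^2}<\infty$ and $\|b_{j+1}-b_j\|_\infty\lesssim\br j^{-1}$.
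\end{lemma}

\begin{proof}
Decompose $\kappa=\sum_{l\ge0}\kappa_l$ by a smooth dyadic partition of unity. The functions $2^{la}\kappa_l(2^l\,\cdot)$ are supported in $[-2,2]$, and each of their derivatives is bounded uniformly in $l$. Fourier inversion gives $g_\varepsilon(y)=\sum_l2^{l(1-a)}g_l(2^ly)$, where the family $(g_l)$ is bounded in the Schwartz space. As $a>1$, the first assertion follows.

With $x=Q^{-1}(w)$, we have $b_j(w)=\br j^aS(x,j)$, where
\begin{gather*}
S(x,t)=\E e^{2\pi it(R(x+\varepsilon)-R(x))}=\sum_{l\ge0}2^{-la}S_l(x,2^{-l}t),\\
S_l(x,t)=\int g_l(v)e^{2\pi it\Phi_l(x,v)}\,dv,\qquad \Phi_l(x,v)=\int_0^vr(x+2^{-l}y)\,dy .
\end{gather*}
Uniformly in $l$, the function $\Phi_l$ and each of its derivatives are $O(\br v)$, and $\partial_v\Phi_l\ge\min r>0$. Each integration by parts in $v$ gains a factor $1/|t|$. Hence $S_l$ and each of its derivatives are $O(\br t^{-N})$ for every $N$, uniformly in $l$. For $N>\gamma>0$ we have $\sum_l2^{-l\gamma}\br{2^{-l}t}^{-N}\lesssim\br t^{-\gamma}$. It follows that $|S|+|\partial_xS|+|\partial_x^2S|\lesssim\br t^{-a}$ and $|\partial_tS|\lesssim\br t^{-a-1}$, which proves the second assertion.
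\end{proof}

For $\gamma>0$ and an integer $\mu'\ge1$, define
\begin{equation}\label{airy}
\Ai(\theta)=\lim_{v_0\to\infty}\int_{-v_0}^{v_0}e^{-2\pi i(\theta v+\gamma v^{2\mu'+1})}\,dv,\qquad\theta\in\RR .
\end{equation}
For $\mu'=1$ this is a rescaled Airy function.

\begin{lemma}\label{lem:airy}
The limit \eqref{airy} exists. For every $f\in L^2(0,\infty)$, the function $\theta\mapsto\int_0^\infty\Ai(\theta+Ly)f(y)\,dy$ extends to an entire function.
\end{lemma}

\begin{proof}
Move the contour to $\RR-i$. On the vertical segments $v=\pm v_0-iy$, $0\le y\le1$, the integrand is $O(\exp(-\gamma v_0^{2\mu'}y))$ for large $v_0$, so their contribution tends to zero. At $v=x-i$ and for complex $\theta$, its modulus is
\[
O\big(\exp(-\gamma x^{2\mu'}+2\pi x\operatorname{Im}\theta-2\pi\operatorname{Re}\theta)\big).
\]
Thus $\Ai$ is entire, and $|\Ai(\theta)|\lesssim e^{-2\pi\operatorname{Re}\theta}$ on every horizontal strip. The integral in $y$ therefore converges locally uniformly in $\theta\in\mathbb C$.
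\end{proof}

\begin{lemma}\label{lem:osc}
Suppose that $\chi(w)=Lw-\gamma w^{2\mu'+1}+O(w^{2\mu'+2})$ near zero, with $\gamma>0$. Let $\zeta$ be smooth on $\TT$ with $\zeta(0)=1$, and suppose that its support contains no other maximizer of $\chi'$. Put $A_{lj}=\br{\zeta A\xi_j,\xi_l}$, $h=J^{1/(2\mu'+1)}$ and $\theta=(l-Lj)/h$. For fixed $t>0$, large $J$ and $l\ge LJ-th$:
\begin{enumerate}
\item[(a)] $h|A_{lj}|\lesssim\br\theta^{-3/2}$ if $J/2\le j\le J$;
\item[(b)] $|A_{lj}|\lesssim l^{-2}$ if $-J\le j<J/2$;
\item[(c)] $hA_{lj}\to b\Ai(\theta_0)$ along any sequence with $J\to\infty$, $j\le J$, $j/J\to1$, $\theta\to\theta_0$ and $b_J(0)\to b$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following bound. Suppose that an amplitude and its first two derivatives are bounded, and that the phase satisfies $\Psi'>0$ and $|\Psi''|+|\Psi'''|\lesssim\Psi'$ on the support of the amplitude. Then two integrations by parts bound the oscillatory integral by a multiple of $\int(\Psi')^{-2}$, taken over that support. Boundary terms cancel below by periodicity.

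By \eqref{amplitude},
\[
A_{lj}=\int_{-1/2}^{1/2}(\zeta b_j)(w)\,e^{-2\pi i(lw-j\chi(w))}\,dw .
\]
In case (b) the phase $lw-j\chi(w)$ has derivative at least $l-LJ/2\ge l/3$, and its next two derivatives are $O(J)=O(l)$. This proves (b).

For $J/2\le j\le J$, substitute $w=v/h$ to obtain
\[
hA_{lj}=\int_{-h/2}^{h/2}(\zeta b_j)(v/h)\,e^{-2\pi i\Psi(v)}\,dv,\qquad \Psi(v)=\theta v+j\big(Lv/h-\chi(v/h)\big).
\]
On the support of the amplitude, $\Psi'(v)-\theta\sim v^{2\mu'}$ and $|\Psi''|+|\Psi'''|\lesssim1+v^{2\mu'}$. For $\theta\ge1$ we get
\[
h|A_{lj}|\lesssim\int(\theta+v^{2\mu'})^{-2}\,dv\lesssim\theta^{-3/2}.
\]

In general $\theta\ge-t$. Let $\omega$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Split the integral by means of $\omega(v/v_0)$, where $v_0$ is large and $h>4v_0$. For $|v|\ge v_0$ we have $\Psi'\gtrsim1+v^{2\mu'}$ on the support, so the outer part is $O(v_0^{-3})$. The inner part is $O(v_0)$, which completes (a).

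In case (c), $\Psi(v)\to\theta_0v+\gamma v^{2\mu'+1}$ locally uniformly. By Lemma~\ref{lem:symbol}, also $(\zeta b_j)(v/h)\to b$ locally uniformly. The inner part thus tends to $b\int\omega(v/v_0)e^{-2\pi i(\theta_0v+\gamma v^{2\mu'+1})}dv$. Letting $v_0\to\infty$ proves (c).
\end{proof}

\begin{lemma}\label{lem:bernstein}
Let $Z$ and $W$ be uniform, let both sieves satisfy Definition~\ref{def:local}(i), and let $k\le m\le n/\log n$. For a constant $C$ depending only on $\eta$, the event
\[
\Omega=\big\{\|\hT-[T]\|+\|\hG-\Id\|\le C\sqrt{m\log n/n}\big\}
\]
has probability at least $1-n^{-6}$.
\end{lemma}

\begin{proof}
Let $X_i$ be independent centred $d_1\times d_2$ matrices with $\|X_i\|\le x$, and suppose that $\sum_i\E X_iX_i^t$ and $\sum_i\E X_i^tX_i$ have norm at most $y$. Theorem~1.6 of Tropp (2012) states that
\[
\PP\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{y+xt/3}\Big).
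\]
For both $n(\hT-[T])$ and $n(\hG-\Id)$ we may take $x=2\eta m$ and $y=\eta mn$. Choose $t=(C/2)\sqrt{mn\log n}$.
\end{proof}

From now on $\nu_k$ denotes a negligible sequence that may change from line to line.

\begin{lemma}\label{lem:trig}
The trigonometric sieve is local.
\end{lemma}

\begin{proof}
Part (i) of Definition~\ref{def:local} holds with $\eta=2$. For part (ii) we may assume $\delta<|I|$. Choose a finite union of intervals $I_0$ with $|I_0|>|I|-\delta/2$, and a smooth periodic function $\zeta$ that equals one on $I_0$ and vanishes off $I$. Let $k'=(1-\delta/2)k+O(1)$ be odd. Consider the polynomials $f\in\cE_{k'}$ that vanish at all grid points $i/k'$ outside $I_0$. They form a space of dimension $|I_0|k'+O(1)$, which is at least $(|I|-\delta)k$ for large $k$.

The Fourier coefficients of $\zeta$ decrease rapidly, so $u=E_k(\zeta f)$ satisfies $\|u-\zeta f\|_\infty\le\nu_k\|f\|$. On the grid, $\zeta f=f$, and hence $\|\zeta f\|_\infty\ge\max_i|f(i/k')|\ge\|f\|$. For large $k$ this gives $\sqrt{2k}\,\|u\|\ge\|u\|_\infty\ge\|f\|/2$. The map $f\mapsto u$ is therefore injective, and $|u|\le\nu_k\|u\|$ off $I$.
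\end{proof}

\begin{lemma}\label{lem:kernel}
Under the conditions of Theorem~\ref{thm:local} there are $c_1>0$ and, for all large $k$ that occur in an admissible pair, subspaces $\cN_k\subset\cE_k$ of dimension at least $c_1k$ with the following property. For all $u\in\cN_k$ and all admissible $(k,m)$,
\[
\sup_{z\notin I}|u(z)|\le\nu_k\|u\|,\qquad\|F_mT(u\ind_I)\|\le\nu_k\|u\| .
\]
\end{lemma}

\begin{proof}
It suffices to treat the largest admissible $m$. Apply Definition~\ref{def:local}(ii) to $\cE_k$ and $I$, and to $\cF_m$ and $[0,1]\setminus I'$. This yields subspaces $\cV\subset\cE_k$ and $\cV'\subset\cF_m$. Let $\cN_k$ consist of those $u\in\cV$ for which $u\ind_I$ is orthogonal to the algebraic polynomials of degree less than $\lceil\delta k\rceil$ and $T(u\ind_I)$ is orthogonal to $\cF_m\ominus\cV'$. Then
\[
\dim\cN_k\ge(|I|-\delta)k-\lceil\delta k\rceil-(|I'|+\delta)ck\ge c_1k
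\]
if $\delta$ is small, because $c|I'|<|I|$.

By Jackson's theorem, these polynomials approximate $g(\cdot,w)$ on $I$ within $\nu_k$, uniformly in $w\notin I'$. For $u\in\cN_k$ we thus have $|T(u\ind_I)|\le\nu_k\|u\|$ off $I'$. On $I'$, every $v\in\cV'$ satisfies $|v|\le\nu_k\|v\|$. Since $\|T\|\le1$, it follows that $|\br{T(u\ind_I),v}|\le\nu_k\|u\|\|v\|$ for $v\in\cV'$. Together with the orthogonality to $\cF_m\ominus\cV'$, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:trace}
Under the same conditions, let the columns of $O_k$ be an orthonormal basis of $\cN_k$. For large $k_0$, with probability at least $1-C/k_0-o(1)$,
\[
\tr(O_k^tMO_k)\lesssim k^2+n\nu_k\qquad\text{for all admissible }(k,m)\text{ with }k\ge k_0 .
\]
The constants and the term $o(1)$, which refers to $n\to\infty$, do not depend on $k_0$.
\end{lemma}

\begin{proof}
The trace equals $\|\bP\bZ O_k\|_F^2$. Write $\bZ=\bZ'+\bar\bZ+\bN$, where
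\[
\bZ'_{ij}=(e_j\ind_{I^c})(Z_i),\qquad\bar\bZ_{ij}=T(e_j\ind_I)(W_i).
\]
Let $\bar g$ be the supremum of $g$ on $I\times[0,1]$. Lemma~\ref{lem:kernel} gives $\|\bZ'O_k\|_F^2\le n\nu_k$.

Given $(W_i)_i$, the rows $\bN_i$ of $\bN$ are independent and centred. They satisfy $|\bN_i|^2\le4\eta k$, and their covariance matrices have norm at most $\bar g$. Consider
\[
\|\bP\bN\|_F^2=\sum_i\bP_{ii}|\bN_i|^2+\sum_{i\ne i'}\bP_{ii'}\,\bN_i\cdot\bN_{i'} .
\]
The first sum is at most $4\eta km$. The second is centred, with variance at most $2\|\bP\|_F^2\,k\bar g^2\le2mk\bar g^2$. Hence $\|\bP\bN\|_F^2\lesssim k^2$ outside an event of probability $O(k^{-2})$.

By Bessel's inequality, the $i$-th row of $\bar\bZ$ has squared norm at most $\int_Ig(z,W_i)^2dz\le\bar g$. The matrix $\Xi=(\bW^t\bar\bZ-\E\bW^t\bar\bZ)/n$ therefore satisfies $n\,\E\|\Xi\|_F^2\le\bar gm$. So $n\|\Xi\|_F^2\le k^2$ outside an event of probability $O(1/k)$.

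Both $\|\bP\bN\|_F$ and $\|\Xi\|_F$ increase with $k$ and $m$. Among the admissible pairs with $k\in[2^l,2^{l+1})$, it is thus enough to apply the two bounds to the largest one. Summing over $l$ shows that $\|\bP\bN\|_F^2+n\|\Xi\|_F^2\lesssim k^2$ for all admissible pairs with $k\ge k_0$, with probability at least $1-C/k_0$.

It remains to bound $\|\bP\bar\bZ O_k\|_F^2$. For $k\ge\sqrt n$ it is at most $n\bar g\le\bar gk^2$. For $k<\sqrt n$, apply Lemma~\ref{lem:bernstein} to the largest sieve dimension $m\le c\sqrt n$. With probability $1-o(1)$, $\hG\succeq\Id/2$ for this $m$, and hence for all smaller ones. On that event,
\[
\|\bP\bar\bZ O_k\|_F^2\le\frac2n\|\bW^t\bar\bZ O_k\|_F^2\le4n\sum_u\|F_mT(u\ind_I)\|^2+4n\|\Xi\|_F^2\lesssim n\nu_k+k^2,
\]
where $u$ runs over the columns of $O_k$ and we have used Lemma~\ref{lem:kernel}.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
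\item Adcock, B., Hansen, A.~C., and Poon, C. (2014). On optimal wavelet reconstructions from Fourier samples: linearity and universality of the stable sampling rate. \emph{Appl. Comput. Harmon. Anal.}, 36:387--415.
\item Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176.
\item Asin, N. and Johannes, J. (2016). Adaptive non-parametric instrumental regression in the presence of dependence. arXiv:1604.01992.
\item Blundell, R., Chen, X., and Kristensen, D. (2007). Semi-nonparametric IV estimation of shape-invariant Engel curves. \emph{Econometrica}, 75:1613--1669.
\item Breunig, C. and Johannes, J. (2016). Adaptive estimation of functionals in nonparametric instrumental regression. \emph{Econometric Theory}, 32:612--654.
\item Caporale, S. and Petillot, Y. (2017). Time warping and interpolation operators for piecewise smooth maps. arXiv:1707.08375.
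\item Chen, X. and Christensen, T.~M. (2018). Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. \emph{Quantitative Economics}, 9:39--84.
\item Chen, X., Christensen, T.~M., and Kankanala, S. (2021). Adaptive estimation and uniform confidence bands for nonparametric structural functions and elasticities. arXiv:2107.11869.
\item Chen, X. and Rei\ss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory}, 27:497--521.
\item de Boor, C. (2001). \emph{A Practical Guide to Splines}. Springer, revised edition.
\item Efromovich, S. and Koltchinskii, V. (2001). On inverse problems with unknown operators. \emph{IEEE Trans. Inform. Theory}, 47:2876--2894.
\item Hall, P. and Horowitz, J.~L. (2005). Nonparametric methods for inference in the presence of instrumental variables. \emph{Ann. Statist.}, 33:2904--2929.
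\item H\"ormander, L. (1985). \emph{The Analysis of Linear Partial Differential Operators III}. Springer.
\item Horowitz, J.~L. (2011). Applied nonparametric instrumental variables estimation. \emph{Econometrica}, 79:347--394.
\item Johannes, J. and Schwarz, M. (2010). Partially adaptive nonparametric instrumental regression. arXiv:1003.3128, version of April 2012.
\item Landau, H.~J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.}, 117:37--52.
\item Newey, W.~K. and Powell, J.~L. (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica}, 71:1565--1578.
\item Newey, W.~K., Powell, J.~L., and Vella, F. (1999). Nonparametric estimation of triangular simultaneous equations models. \emph{Econometrica}, 67:565--603.
\item Phillips, P.~C.~B. (1989). Partially identified econometric models. \emph{Econometric Theory}, 5:181--240.
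\item Tracy, C.~A. and Widom, H. (1994). Level-spacing distributions and the Airy kernel. \emph{Comm. Math. Phys.}, 159:151--174.
\item Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434.
\end{list}

\end{document}
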